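# Upper Confidence Bounds for the Error of Any Learning Procedure, up to Its Median Bias, via Gaussian Refitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian refitting bounds the realized error of a fit by a bias input plus the distance the fit moves when the responses are perturbed. Its existing guarantee covers linear smoothers and has a remainder that is small only for delocalized noise.

We prove a guarantee of this form for every measurable learning procedure. Let $m$ be the largest movement among $L$ refits, and let $b$ bound the median bias of the procedure on the perturbed data. In a separable Hilbert space, the error exceeds $2m+b$ with probability at most $3/(L+1)$. In a separable Banach space, it exceeds $3m+b$ with probability at most $4/(L+1)$. Both statements hold at every sample size, with explicit perturbation scales, in four fixed-design settings: Gaussian noise with a known covariance bound; independent symmetric noise signs with a known envelope; such signs with arbitrary unknown magnitudes and a known bound on the regression function; and independent bounded responses. In Euclidean norms, a larger but dimension-free number of refits lowers the factor $2$ to any number above $\sqrt2$. The factors $\sqrt2$ and $3$ are optimal. Under Gaussian noise, any level-$(1-\alpha)$ bound valid for all procedures of zero median bias needs order $1/\alpha$ refits, even adaptive ones, to certify a squared error of smaller order than $n^{-1/2}$.

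*Keywords:* black-box inference; Gaussian isoperimetry; median bias; upper confidence bound; wild bootstrap

## 1 Introduction

Most regression fits are nonlinear functions of the responses: a penalty is tuned, a tree is grown, or a network is trained from a random start. The user of such a fit wants to know how far this particular fit is from the truth.

We study the question in the fixed-design model
$$y_i=f^*(x_i)+w_i,\qquad i=1,\dots,n. \tag{1}$$
A procedure $\mathcal M$ returns $\widehat f=\mathcal M(y)$. The goal is a statistic $\widehat U$, computed from a bounded number of calls to $\mathcal M$, such that
$$\mathbb P\big(\|\widehat f-f^*\|^2\le\widehat U\big)\ge1-\alpha .$$
The norm may be the empirical norm $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$, an out-of-sample $L^2$ norm, or a supremum norm.

Ni and Huo (2026) showed that held-out losses cannot resolve a squared error below $n^{-1/2}$, and proposed the *Gaussian refit* instead. It adds Gaussian noise to $y$, refits, and adds a bias input to an upper quantile of the resulting movement. They proved validity for linear smoothers with a fixed penalty, up to a Berry–Esseen remainder and a Monte Carlo remainder. They also observed good coverage for a nonlinear constrained fit, which their proof does not reach. That proof compares two quadratic forms in the smoother matrix, and a general procedure has no such matrix.

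We show that no structure of the procedure is needed. Draw perturbed responses $z_1,\dots,z_L$ at the scales given in §2, and set
$$m:=\max_{k\le L}\|\mathcal M(z_k)-\widehat f\|,\qquad \widehat U:=(2m+b)^2, \tag{2}$$
where $b$ bounds the median bias of $\mathcal M$ on the perturbed data. In a Hilbert norm, $L=59$ refits give $95\%$ coverage for every measurable $\mathcal M$ and every $n$.

The difficulty is the dimension. For Gaussian noise and one fixed linear functional of the fit, a theorem of Borell (1985) bounds by $1/(L+1)$ the chance that all refits exceed the median. The error in norm, however, is attained in a direction chosen by the data. A union bound over directions would require a number of refits exponential in the dimension.

Our proof uses two *independent* datasets that share one refit. If the refits cluster tightly for both datasets, the shared refit makes the two clusters meet. Each dataset then supplies a fixed direction for the other. This gives a recursion in $L$ that does not involve the dimension. A comparison of experiments extends the construction to non-Gaussian noise exactly, without a normal approximation.

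**Contributions.**

1. **Validity for every procedure.** In the four settings of Assumption 2.1, the bound (2) fails with probability at most $3/(L+1)$ in any separable Hilbert space. With factor $3$, it fails with probability at most $4/(L+1)$ in any separable Banach space. A companion statement in metric spaces bounds the variability of the procedure on perturbed data and needs no bias input (Theorem 4.1).
2. **An exact reduction to Gaussian noise.** In each of the four settings, the data and their perturbation can be generated separately from two correlated Gaussian vectors (Proposition 3.3). One setting covers the model of Ni and Huo, with unknown noise scale and no moments.
3. **Optimal constants.** For large $L$, the best factor is $\sqrt2$ in Euclidean norms and $3$ in general norms. Under Gaussian noise of known variance, a refined bound is valid for all procedures, and its noise term is arbitrarily close to exact for linear smoothers of growing effective dimension (Theorem 4.4 and Proposition 4.5).
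4. **The number of refits.** Under Gaussian noise, no rule valid for all procedures of zero median bias gets below the $n^{-1/2}$ scale with fewer than order $1/\alpha$ queries (Theorem 4.6).

The guarantees have the following limits. As in Ni and Huo (2026), the bias is an input. It cannot be dropped, since the whole error of a constant procedure is bias and the $n^{-1/2}$ barrier of Li (1989) applies to it. The bias is measured on the perturbed data, which Theorem 4.6 shows to be necessary. We do not cover perturbation scales built from the residuals of a fit to the same data, such as the leverage-corrected envelope of Ni and Huo.

## 2 Setup

Fits take values in a complete separable metric space $(\mathbb F,d)$ containing $f^*$, and $B(g,t)$ denotes a closed ball. A *procedure* $\mathcal M$ is a measurable function of a vector in $\mathbb R^n$ and of a random seed, drawn afresh at each call. Write $\theta=(f^*(x_i))_{i\le n}$, let $\Phi$ be the standard normal distribution function, and put $c_0:=\Phi^{-1}(3/4)$, so that $1/c_0<1.483$.

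The noise is *sign-symmetric* if $w_i=\varepsilon_i|w_i|$, where $\varepsilon$ is uniform on $\{-1,1\}^n$ given the magnitudes $|w|$. Below, $\xi\sim\mathcal N(0,I_n)$ is independent of the data.

**Assumption 2.1 (Noise and perturbation).** The responses $y$ and their perturbation $z$ satisfy one of the following.

- **(A) Gaussian noise.** Here $w\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0\preceq\Sigma$ for a known $\Sigma$, and $z=y+\rho\,\Sigma^{1/2}\xi$. We take $\rho=1$ unless stated otherwise.
- **(B) Symmetric noise with an envelope.** The noise is sign-symmetric, and $z_i=y_i+a_i\xi_i$ for known numbers $a_i\ge|w_i|/c_0$.
- **(C) Symmetric noise of unknown scale.** The noise is sign-symmetric, and $|\theta_i-\widetilde\theta_i|\le S_i$ for known numbers $\widetilde\theta_i,S_i$. The perturbation is
$$z_i=y_i+a_i\xi_i,\qquad a_i=3\sqrt{(y_i-\widetilde\theta_i)^2+25S_i^2}. \tag{3}$$
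- **(D) Bounded responses.** The $y_i\in[0,1]$ are independent with arbitrary laws. The perturbation is $z_i=\mathbf 1\{U_i\le y_i\}+1.05\,\xi_i$, with fresh independent uniform variables $U_i$ on $[0,1]$.

In (B) and (C) we condition on $|w|$ throughout, and the known numbers may not depend on the signs. Under the assumptions of Ni and Huo, $\|f^*\|_{\mathcal H}\le B$ in a reproducing kernel Hilbert space with $k(x,x)\le\kappa^2$. Setting (C) then applies with $\widetilde\theta=0$ and $S_i=\kappa B$.

Given $y$, draw independent perturbations $z_1,\dots,z_L$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $X=(y,\widehat f)$ | the data and the deployed fit |
| $f_k=\mathcal M(z_k)$ | the $k$th refit |
| $m=\max_{k\le L}d(f_k,\widehat f)$ | the largest movement |
| $\mu_X$ | the law of $f_1$ given $X$ |
| $\nu=\mathbb E\mu_X$ | the law of a refit on a fresh dataset |

The user can sample from $\mu_X$ but not from $\nu$.

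## 3 The black-box refit bound

### 3.1 The bias input

A refit need not have a mean, so we measure bias through medians.

**Definition 3.1 (Median bias).** If $\mathbb F$ is a Banach space, $b_\nu$ is the least $b\ge0$ such that
$$\nu\{g:\varphi(g-f^*)>b\}\le\tfrac12$$
for every linear functional $\varphi$ of norm at most one.

The least value exists by monotone convergence, and it is at most any median of $\|f_1-f^*\|$. If $\nu$ is symmetric about $g$, then $b_\nu\le\|g-f^*\|$. For a linear smoother $H$ in setting (A) or (B), the usual bias $\|(H-I)\theta\|_n$ is therefore a valid input.

When second moments exist, Cantelli's inequality gives
$$b_\nu\le\|\mathbb Ef_1-f^*\|+\sup_{\|\varphi\|\le1}\operatorname{sd}\varphi(f_1).$$
The last term involves one direction at a time, so it does not contain the total variance. For a deterministic non-expansive procedure in $\|\cdot\|_n$, under (A) with $\Sigma=\sigma^2I$, the Gaussian Poincaré inequality bounds it by $\sigma\sqrt{2/n}$.

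### 3.2 The Gaussian lift

**Definition 3.2 (Gaussian lift).** The pair $(y,z)$ has a *Gaussian lift at scale* $\rho>0$ if its law can be generated as follows, for some $N$ and some Markov kernels $P,Q$. Draw independent $G,G'\sim\mathcal N(0,I_N)$. Then, conditionally independently, draw
$$y\sim P(G,\cdot),\qquad z\sim Q(G+\rho G',\cdot).$$

The kernels may depend on $f^*$ and on the noise law. They appear only in the proofs.

**Proposition 3.3 (Existence of the lift).** Setting (A) has a Gaussian lift at scale $\rho$. Settings (B), (C) and (D) have one at scale $1$.

At scale $1$, the sum $G+G'$ is symmetric in its two terms. Drawing $y'\sim P(G',\cdot)$ therefore gives an independent copy of $y$ such that the same $z$ is a correctly distributed perturbation of both $y$ and $y'$.

**Remark 3.4 (Discrete multipliers fail).** Suppose $z_i=y_i+a\eta_i$, where $a>0$ and the multipliers lie in a countable set $D$, enlarged to contain $0$. Take $f^*=0$ and $w_i=\pm u$, with $0<u<c_0a$ and $2u/a\notin D-D$. The sets $u+aD$ and $-u+aD$ are disjoint. The procedure that maps them coordinatewise to $u$ and $-u$ has $m=0$ and $b_\nu=0$, but $\|\widehat f-f^*\|_n=u$. So Rademacher multipliers cannot replace Gaussian ones, whatever their scale.

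### 3.3 Agreement on a data-dependent set

For a fixed set, the lift reduces matters to Borell's theorem.

**Lemma 3.5 (A fixed set).** Suppose there is a Gaussian lift at scale $1$. If $\nu(A)\le\frac12$, then $\mathbb E\,\mu_X(A)^L\le1/(L+1)$.

The main step is to let the set depend on the data. Some geometric condition is needed, because in high dimension a set can have $\mu_X$-mass near one and $\nu$-mass near zero.

**Lemma 3.6 (A data-dependent set).** Suppose there is a Gaussian lift at scale $1$. Let $A_x,A_x^+\subseteq\mathbb F$ be jointly measurable families, indexed by the values of $X$, with $\nu(A_x^+)\le\frac12$. Assume that whenever $A_x$ meets $A_{x'}$, at least one of the inclusions
$$A_{x'}\subseteq A_x^+,\qquad A_x\subseteq A_{x'}^+ \tag{4}$$
holds. Then
$$\mathbb P(f_1,\dots,f_L\in A_X)\le\frac4{L+1}.$$
If both inclusions hold whenever the sets meet, the bound improves to $3/(L+1)$.

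We apply the lemma with $A_X$ a ball around $\widehat f$. This justifies the following procedure.

**Algorithm 1 (Black-box Gaussian refit).** The inputs are $y$, $\mathcal M$, a bias input $b$, and $\alpha\in(0,1)$.

1. Set $C=2$ for a Hilbert norm and $C=3$ otherwise. Set $L=\lceil(C+1)/\alpha\rceil-1$.
2. Compute $\widehat f=\mathcal M(y)$ and $f_k=\mathcal M(z_k)$ for $k\le L$.
3. Return $\widehat U=(Cm+b)^2$.

## 4 Validity and optimality

### 4.1 Validity

**Theorem 4.1 (Validity).** Suppose $(y,z)$ has a Gaussian lift at scale $1$, as it does under Assumption 2.1. The following hold for every procedure $\mathcal M$ and every $L\ge1$.

(i) In any complete separable metric space,
$$\mathbb P\Big(\nu\big(B(\widehat f,3m)\big)\le\tfrac12\Big)\le\frac4{L+1}.$$

(ii) In any separable Banach space,
$$\mathbb P\big(\|\widehat f-f^*\|>3m+b_\nu\big)\le\frac4{L+1}.$$

(iii) In any separable Hilbert space,
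$$\mathbb P\big(\|\widehat f-f^*\|>2m+b_\nu\big)\le\frac3{L+1}.$$

Thus Algorithm 1 has coverage at least $1-\alpha$ for any input $b$, possibly random, with $b\ge b_\nu$ almost surely. Part (i) needs no bias input. From one dataset it produces a ball that contains the majority of the refits one would obtain from fresh datasets.

The size of the bound follows from the triangle inequality:
$$m\le\|\widehat f-f^*\|+\max_k\|f_k-f^*\|. \tag{5}$$
If the procedure has error $O_P(r_n)$ on both the original and the perturbed data, and $b=O_P(r_n)$, then $\widehat U=O_P(r_n^2)$ for fixed $L$.

**Remark 4.2 (Two cases without an absolute bias input).** Suppose $\theta=D\beta^*$ for a design matrix $D$, and $\mathcal M$ estimates $\beta^*$ with
$$\mathcal M(D\beta+v)=\beta+\mathcal M(v),\qquad \mathcal M(-v)=-\mathcal M(v).$$
In settings (A) and (B), $\nu$ is then symmetric about $\beta^*$, so $b=0$ is valid in every norm. This covers least absolute deviations and least trimmed squares with equivariant tie-breaking.

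More generally, let $r_\nu$ be the infimum of the radii of balls with $\nu$-mass above $\frac12$. On the good event of part (i), $r_\nu\le3m$. If $b_\nu\le\Lambda r_\nu$, it follows that $\|\widehat f-f^*\|\le3(1+\Lambda)m$ with probability at least $1-4/(L+1)$.

Ni and Huo leave open the case of a penalty selected on the same data. The next corollary treats any selection rule with a fixed upper limit. Let $K$ be the Gram matrix and $H_\lambda=K(K+n\lambda I)^{-1}$.

**Corollary 4.3 (Tuned kernel ridge regression).** Suppose $\|f^*\|_{\mathcal H}\le B$, $k(x,x)\le\kappa^2$, and the noise is sign-symmetric. Let $\mathcal M(z)=H_{\lambda(z)}z$ for any measurable rule $\lambda(\cdot)$ with values in $(0,\bar\lambda]$. Use the empirical norm, the perturbation (3) with $\widetilde\theta=0$ and $S_i=\kappa B$, and
$$b=\tfrac12B\sqrt{\bar\lambda}+2\|a\|_\infty\sqrt{\log(2n)/n}.$$
Then (2) fails with probability at most $3/(L+1)$, conditionally on $|w|$.

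### 4.2 Optimal constants

In a Euclidean space, define the largest directional spread of the movements by
$$s^2:=\sup_{\|e\|=1}\frac1L\sum_{k=1}^L\langle f_k-\widehat f,e\rangle^2 .$$
It is the top eigenvalue of their Gram matrix, divided by $L$.

**Theorem 4.4 (Sharp Euclidean bound).** Let $\rho>0$, $c>1/\rho$ and $\alpha\in(0,1)$. There are constants $K_0,L_0$, depending only on $(\rho,c,\alpha)$, with the following property. Suppose $\mathbb F$ is a finite-dimensional Euclidean space and $(y,z)$ has a Gaussian lift at scale $\rho$. Then for every procedure and every $L\ge L_0$, with probability at least $1-\alpha$,
$$\|\widehat f-f^*\|\le\min\big\{\sqrt{1+c^2}\,m,\ \ cm+K_0s\big\}+b_\nu. \tag{6}$$

At $\rho=1$, the first term allows any factor above $\sqrt2$. In setting (A), the theorem also permits arbitrarily small perturbations. The proof gives explicit but very large $K_0$ and $L_0$, so Theorem 4.1 is the result to use in practice.

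**Proposition 4.5 (Sharpness).** Fix $L$ and let $n\to\infty$. Limits are in probability. In (i) and (ii), use setting (A) with $\Sigma_0=\Sigma=I$, any fixed $\rho>0$, and the empirical norm.

(i) For $f^*=0$, there are procedures with $b_\nu=0$ and $\|\widehat f-f^*\|_n/m\to\sqrt{1+\rho^{-2}}$.

(ii) For linear smoothers with $\|H\|_F/\|H\|_{\rm op}\to\infty$,
$$\frac{cm+K_0s}{\|Hw\|_n}\to\rho\Big(c+\frac{K_0}{\sqrt L}\Big).$$

(iii) In setting (B) with a supremum norm, there are instances with $\|\widehat f-f^*\|=3$, $m\to1$ and $b_\nu\to0$.

So neither coefficient of $m$ in (6) can go below its value at $c=1/\rho$, and the factor $3$ in Theorem 4.1(ii) is optimal. The limit in (ii) can be made arbitrarily close to one by choosing first $c$ and then $L$.

### 4.3 Comparison with arbitrary query rules

Let $w\sim\mathcal N(0,I_n)$ and $\mathbb F=(\mathbb R^n,\|\cdot\|_n)$. An *$L$-query rule* sees $y$ and $\widehat f$, evaluates $\mathcal M$ at $L$ points, and returns $\widehat U$. It may randomize and may choose the points adaptively. Call $(f^*,\mathcal M)$ *$\rho$-unbiased* if $b_\nu=0$ for the perturbation $z=y+\rho\xi$. Let $\mathbb P_0$ refer to the instance $f^*=0$, $\mathcal M\equiv0$, whose error is zero.

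**Theorem 4.6 (Query floor).** Fix $L\ge2$ and $\rho\in\{0,1\}$. For each $n$, take an $L$-query rule with coverage at least $1-\alpha$ at every $\rho$-unbiased pair. Then for every nonnegative sequence $u_n=o(n^{-1/2})$,
$$\limsup_{n\to\infty}\mathbb P_0(\widehat U\le u_n)\le\begin{cases}2L\alpha,&\rho=1,\\ 2\alpha,&\rho=0.\end{cases}$$

For $\rho=1$ and $L\le1/(4\alpha)$, a valid rule thus reports more than $u_n$ on a perfect fit at least half of the time, asymptotically. Algorithm 1 with $b=0$ is valid over the same class, uses fewer than $3/\alpha$ refits, and always reports zero on that fit. The case $\rho=0$ shows that, for $\alpha<\frac12$, knowing the bias only at the original noise level does not suffice for any bounded number of queries.

## 5 Related work

**Refitting and resampling.** The Gaussian refit, the split into a movement and a bias input, and the question studied here come from Ni and Huo (2026). Their work builds on the wild refit of Wainwright (2025), which Hu and Simchi-Levi (2025, 2026) extend to other losses and to random design. Those analyses use the optimization structure of the fit and contain a pilot-error term. Arlot, Blanchard and Roquain (2010) and Zinovev (2026) study resampling-based confidence regions for a mean vector.

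The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) also takes median bias as its only input about the estimator. It uses independent batches of data and treats vectors coordinate by coordinate. When the noise law is known, independent copies can be manufactured by coupling or thinning (Oliveira, Lei and Tibshirani, 2024; Neufeld et al., 2024). Our second dataset exists only in the proof, so the noise law need not be known. Kim and Barber (2023) prove limits on black-box tests of stability under deletion of an observation, which is a different target.

**Noise stability.** For Gaussian data, Lemma 3.5 is a case of the theorem of Borell (1985); see also Isaksson and Mossel (2012, Theorem 1.2). Mossel et al. (2006) determined the polynomial rate at which many parties holding noisy copies of a bit string can agree on a balanced bit. Theorem 4.1(i) is a counterpart for approximate agreement in an arbitrary metric space. Joining independent Gaussian vectors through correlated intermediate ones is a known device (Kindler, Kirshner and O'Donnell, 2018). To our knowledge, the recursion in Lemma 3.6 and the bounds derived from it are new.

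**Smoothing and medians.** Tool (T2) below is due to Bakry and Ledoux (1996) and underlies randomized smoothing (Cohen, Rosenfeld and Kolter, 2019). Kumar and Goldstein (2021) use half-mass balls to certify metric-valued outputs against input shifts whose length is of the order of the smoothing scale. The noise vector here is typically $\sqrt n$ times longer. Tripling a half-mass ball goes back to Nemirovski and Yudin (1983), and our use of a spatial median is related to Minsker (2015). The lift is an instance of non-interactive simulation (Witsenhausen, 1975). Its construction uses Blackwell (1953) and the sign-change argument of Karlin and Novikoff (1963).

## 6 Discussion

In the settings of Assumption 2.1, a bounded number of Gaussian refits controls the whole realized error of a procedure apart from its median bias. No linearity, continuity, stability or delocalization is required.

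Three questions remain. The numerator $3$ in Theorem 4.1(iii) cannot be lowered below $2$: for $n=1$, $f^*=0$, $\Sigma_0=\Sigma=1$ and $\mathcal M=\operatorname{sign}$, the failure probability is $2(1-2^{-L-1})/(L+1)$. We do not know the best numerator. The constants in (3) were chosen for a short proof and are conservative. Finally, we do not know which envelopes computed from a same-data fit admit a Gaussian lift.

## Appendix A Proofs

### A.1 Probabilistic tools

Here $G,G'$ are independent standard Gaussian vectors.

**(T1) Isoperimetry** (Borell, 1975). If $\mathbb P(G\in E)\ge\Phi(t)$, then $\mathbb P(\operatorname{dist}(G,E)\le r)\ge\Phi(t+r)$ for all $r\ge0$.

**(T2) Smoothing** (Bakry and Ledoux, 1996). For measurable $h$ with values in $[0,1]$, the function $g\mapsto\Phi^{-1}(\mathbb Eh(g+\rho G'))$ is $1/\rho$-Lipschitz, or is identically $+\infty$ or $-\infty$.

**(T3) Comparison of dichotomies** (Blackwell, 1953). Let $(P_+,P_-)$ and $(W_+,W_-)$ be pairs of laws on $\mathbb R$. Suppose every randomized test between $W_+$ and $W_-$ is matched by a test between $P_+$ and $P_-$ with no larger error of either kind. Then a single Markov kernel maps $P_+$ to $W_+$ and $P_-$ to $W_-$.

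**(T4) Transport** (Talagrand, 1996). A random vector $V$ can be coupled with $G$ so that $\mathbb E\|V-G\|_2^2\le2\,\mathrm{KL}(V\|G)$.

**(T5) Maximal correlation.** Let $0\le\gamma\le1$, and let $h$ be vector-valued with $\mathbb Eh(G)=0$. Expansion in Hermite polynomials gives
$$\mathbb E\big\|\mathbb E[h(\gamma G+\sqrt{1-\gamma^2}\,G')\mid G]\big\|^2\le\gamma^2\,\mathbb E\|h(G)\|^2.$$

Given a lift, compose its two kernels with $\mathcal M$. This generates $X$ from $G$ and a refit $f$ from $G+\rho G'$, and $(X,f)$ has the law of $(X,f_1)$. Let $\widetilde\mu_g$ be the law of $f$ given $G=g$. Tool (T2) applies to $g\mapsto\widetilde\mu_g(A)$ for each set $A$. Since $X$ and $f$ are independent given $G$, every jointly measurable family $A_x$ satisfies
$$\mu_X(A_X)=\mathbb E[\widetilde\mu_G(A_X)\mid X]. \tag{7}$$

### A.2 Proof of Proposition 3.3 (the lift)

**Setting (A).** With an additional independent standard Gaussian vector $\zeta$, take
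$$y=\theta+\Sigma_0^{1/2}G,\qquad z=\theta+\Sigma_0^{1/2}(G+\rho G')+\rho(\Sigma-\Sigma_0)^{1/2}\zeta .$$

In the other settings the pairs $(y_i,z_i)$ are independent, so it suffices to lift one coordinate. We drop the index, take $G,G'$ scalar, and put $V=G+G'$.

**A criterion for a fair sign.** Let $W_\pm$ be the law of $z$ given $\varepsilon=\pm1$. A lift exists if
$$\sqrt{W_-(E)}+\sqrt{W_+(E^c)}\ge1\quad\text{for every Borel set }E. \tag{8}$$
To see this, set $\varepsilon=\operatorname{sign}G$. The posterior probability $\mathbb P(G>0\mid V)=\Phi(V/\sqrt2)$ is uniform on $(0,1)$. Its conditional densities given $\varepsilon=+1$ and $\varepsilon=-1$ are therefore $2u$ and $2(1-u)$. Thresholding it at $t$ gives a test with errors $t^2$ and $(1-t)^2$.

The region $\{(e_1,e_2):\sqrt{e_1}+\sqrt{e_2}\ge1\}$ is convex, so (8) extends to randomized tests. Each such test is thus matched by a threshold test. By (T3), some kernel maps the conditional laws of $V$ to $W_\pm$, and this is the lift. Condition (8) is trivial when $w=0$, so assume $|w|>0$ below.

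**Setting (B).** Condition (8) is preserved by Markov kernels, so it suffices to treat $W_\pm=\mathcal N(\pm c_0,1)$. Let $Z$ have law $\overline W=(W_++W_-)/2$ and put $T=\tanh(c_0Z)$. Then $dW_\pm=(1\pm T)\,d\overline W$, the variable $T$ is symmetric, and
$$\mathbb E|T|=2\Phi(c_0)-1=\tfrac12 .$$
The density $h$ of $|T|$ on $(0,1)$ satisfies
$$\log h(\tanh r)=\text{const}+3\log\cosh r-r^2/(2c_0^2).$$
The right side is strictly concave in $r^2$, because $\tanh(r)/r$ is strictly decreasing. Hence $\{h>1\}$ is an interval, with endpoints $t_1<t_2$.

Let $\psi$ be continuous and concave on $[0,1]$, and let $\ell$ be the affine function agreeing with it at $t_1$ and $t_2$. Then $(\psi-\ell)(h-1)\ge0$ everywhere. Also $\int\ell\,(h-1)=0$, since $h$ has the same mass and mean as the uniform density. Thus $\mathbb E\psi(|T|)\ge\int_0^1\psi$.

For $\pi\in(0,1)$, apply this to the even part of the concave function $t\mapsto\min\{\pi(1+t),(1-\pi)(1-t)\}$, whose average over $[-1,1]$ is $\pi(1-\pi)$. We obtain
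$$\pi W_+(E^c)+(1-\pi)W_-(E)\ge\mathbb E\min\{\pi(1+T),(1-\pi)(1-T)\}\ge\pi(1-\pi).$$
Dividing by $\pi(1-\pi)$ and taking the infimum over $\pi$ gives (8).

**Setting (C).** Put $u=|w|$, $\delta=\theta-\widetilde\theta$ and $R=u^2+\delta^2+25S^2\ge u^2+26\delta^2$. Then $W_\pm=\mathcal N(\theta\pm u,s_\pm^2)$, where
$$s_\pm^2=9R(1\pm h),\qquad h=2u\delta/R,\qquad |h|\le26^{-1/2}<\tfrac15. \tag{9}$$
A Gaussian integral gives
$$1+\chi^2(W_+\|W_-)=\Big(1-\frac{4h^2}{(1-h)^2}\Big)^{-1/2}\exp\frac{4u^2}{9(R-6u\delta)} .$$
The prefactor is at most $2/\sqrt3$. Since $R-6u\delta\ge17u^2/26$, the exponent is at most $104/153<\log2$. Hence $\chi^2\le4/\sqrt3-1<4/3$. The same bound holds with the two laws exchanged.

Let $e_1=W_-(E)$ and $e_2=W_+(E^c)$. If both are at least $\frac14$, then (8) holds. Otherwise we may assume, by symmetry, that $e_1\le\frac14$. By Cauchy–Schwarz and $1+\sqrt{e_1}\le3(1-\sqrt{e_1})$,
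$$1-e_2-e_1\le\sqrt{\tfrac43e_1(1-e_1)}\le2\sqrt{e_1}\,(1-\sqrt{e_1}).$$
This rearranges to $e_2\ge(1-\sqrt{e_1})^2$, which is (8).

**Setting (D).** Let $\eta=\mathbf 1\{U\le y\}$ and $p=\mathbb P(\eta=0)$. The cases $p\in\{0,1\}$ are trivial. Otherwise realize $\eta$ as $\mathbf 1\{G>\Phi^{-1}(p)\}$, and draw $y$ from its conditional law given $\eta$. Let $P_+$ and $P_-$ denote conditioning on $\eta=1$ and $\eta=0$. Since $y$ and $z$ are independent given $\eta$, it suffices to map the two laws of $V$ to $\mathcal N(1,1.05^2)$ and $\mathcal N(0,1.05^2)$.

The $t$-quantiles of $G$ under $P_-$ and $P_+$ are $\Phi^{-1}(e_1)$ and $-\Phi^{-1}(e_2)$, where $e_1=pt$ and $e_2=(1-p)(1-t)$. Cauchy–Schwarz gives $\sqrt{e_1}+\sqrt{e_2}\le1$. Applying (8) for $\mathcal N(\pm c_0,1)$ to a half-line gives
$$\Phi\big(-\Phi^{-1}(e_1)-2c_0\big)\ge(1-\sqrt{e_1})^2\ge e_2 .$$
The second quantile therefore exceeds the first by at least $2c_0$. Consequently $P_+(V>r)\ge P_-(V>r-2c_0)$ for all $r$.

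Under $P_-$, the variable $G$ is the image of a standard Gaussian under $x\mapsto\Phi^{-1}(p\Phi(x))$, which is $1$-Lipschitz by (T2). So $V$ is a $\sqrt2$-Lipschitz function of a standard Gaussian pair, and (T1) gives
$$\Phi^{-1}\big(P_+(V>r)\big)\ge\Phi^{-1}\big(P_-(V>r)\big)+\sqrt2\,c_0 .$$
Since $\sqrt2\,c_0>1/1.05$, the Neyman–Pearson lemma shows that these threshold tests match every test between the two target laws. Apply (T3). ∎

### A.3 Proof of Lemma 3.5 (a fixed set)

Let $p=\widetilde\mu_G(A)$, so that $\mathbb Ep\le\frac12$. By (7) and Jensen's inequality it suffices to bound $\mathbb Ep^L$. We may assume $p\not\equiv0$, and then $\Phi^{-1}(p)$ is a $1$-Lipschitz function of $G$.

Put $D(u)=u-\mathbb P(p\le u)$ for $u\in(0,1)$. By (T1), if $D(u)\le0$ then $D(u')\le0$ for all $u'\ge u$. So for some $u_0\in[0,1]$, $D$ is positive to the left of $u_0$ and nonpositive to its right. Hence
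$$\mathbb Ep^L-\frac1{L+1}=\int_0^1Lu^{L-1}D(u)\,du\le Lu_0^{L-1}\int_0^1D(u)\,du=Lu_0^{L-1}\big(\mathbb Ep-\tfrac12\big)\le0.\qquad∎$$

### A.4 Proof of Lemma 3.6 (a data-dependent set)

*Step 1 (a shared refit).* Generate $X$ from $G$, a second copy $X'$ from $G'$ by the same kernel, and $f$ from $G+G'$, using independent auxiliary randomness. Then $X$ and $X'$ are independent, and both $(X,f)$ and $(X',f)$ have the law of $(X,f_1)$.

Put $p=\mu_X(A_X)$, $p'=\mu_{X'}(A_{X'})$ and $\alpha_L=\mathbb Ep^L$. The probability to be bounded is $\alpha_L$, and independence gives $\alpha_L^2=\mathbb E[p^Lp'^L]$.

*Step 2 (a recursion).* Either $f\notin A_X$, or $f\notin A_{X'}$, or the two sets meet. For the first event,
$$\mathbb E\big[p^Lp'^L\,\mathbf 1\{f\notin A_X\}\big]\le\mathbb E[p^L(1-p)]=\alpha_L-\alpha_{L+1}.$$
The second event is symmetric. For the third, condition on $X$. The set $A_X^+$ is then fixed and the law of $X'$ is unchanged, so Lemma 3.5 gives
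$$\mathbb E\big[p^Lp'^L\,\mathbf 1\{A_{X'}\subseteq A_X^+\}\big]\le\mathbb E\big[p^L\mu_{X'}(A_X^+)^L\big]\le\frac{\alpha_L}{L+1}.$$
The other inclusion in (4) is symmetric. Let $j=1$ if both inclusions hold whenever the sets meet, and $j=2$ otherwise. Adding the contributions,
$$\alpha_L^2\le2(\alpha_L-\alpha_{L+1})+\frac{j\,\alpha_L}{L+1}. \tag{10}$$

*Step 3 (induction).* We show that $\alpha_L\le(j+2)/(L+1)$. This is trivial for $L\le j+1$. Suppose it holds for some $L\ge j+1$. By (10),
$$\alpha_{L+1}\le\psi(\alpha_L),\qquad\psi(t):=t\Big(1+\frac j{2(L+1)}\Big)-\frac{t^2}2,$$
and $\psi$ is increasing on $[0,1]$. Therefore
$$\alpha_{L+1}\le\psi\Big(\frac{j+2}{L+1}\Big)=\frac{(j+2)L}{(L+1)^2}\le\frac{j+2}{L+2}.\qquad∎$$

### A.5 Proof of Theorem 4.1 (validity)

Write $\widehat f$ and $\widehat f'$ for the fits belonging to $x$ and $x'$.

*Part (i).* Let $J_x=\{t\ge0:\nu(B(\widehat f,3t))\le\frac12\}$. This is an initial interval of $[0,\infty)$, possibly empty. Define
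$$A_x=\{g:d(\widehat f,g)\in J_x\},\qquad A_x^+=\{g:d(\widehat f,g)/3\in J_x\}.$$
These families are jointly measurable because $(g,t)\mapsto\nu(B(g,t))$ is upper semicontinuous. The set $A_x^+$ is an increasing union of balls of mass at most $\frac12$, so $\nu(A_x^+)\le\frac12$. The event in (i) is $\{f_1,\dots,f_L\in A_X\}$.

Suppose $h\in A_x\cap A_{x'}$. Initial intervals are nested, so we may assume $J_{x'}\subseteq J_x$. For $g\in A_{x'}$,
$$d(\widehat f,g)\le d(\widehat f,h)+d(h,\widehat f')+d(\widehat f',g).$$
All three terms lie in $J_x$, so $g\in A_x^+$. Lemma 3.6 applies.

*Part (ii).* Suppose $\|\widehat f-f^*\|>3m+b_\nu$, and let $\varphi$ be a norming functional for $\widehat f-f^*$. Then $\varphi(g-f^*)>b_\nu$ on all of $B(\widehat f,3m)$. That ball has mass at most $\frac12$, so (i) applies.

*Part (iii).* Translate so that $f^*=0$. Put $b=b_\nu$ and $r=(\|\widehat f\|-b)/2$, and define
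$$A_x=\{g:\|g-\widehat f\|<r\},\qquad A_x^+=\{g:\langle g,\widehat f\rangle>b\|\widehat f\|\}.$$
Then $\nu(A_x^+)\le\frac12$, and the failure event is again $\{f_1,\dots,f_L\in A_X\}$.

If $A_x$ meets $A_{x'}$, then $r,r'>0$ and $\|\widehat f-\widehat f'\|\le r+r'$. Hence
$$\begin{aligned}2\langle\widehat f,\widehat f'\rangle&\ge(2r+b)^2+(2r'+b)^2-(r+r')^2\\&=2(2r+b)(r'+b)+3(r-r')^2+2r'b\\&\ge2\|\widehat f\|(r'+b).\end{aligned}$$
It follows that $A_{x'}\subseteq A_x^+$. The other inclusion holds by symmetry, and Lemma 3.6 gives $3/(L+1)$. ∎

### A.6 Proof of Corollary 4.3 (tuned kernel ridge regression)

It suffices to show that $b_\nu\le b$. Write $z=\theta+\zeta$. The bounds $\theta^\top K^+\theta\le B^2$ and $\lambda^2t/(t+\lambda)^2\le\lambda/4$ for $t\ge0$ give
$$\|(H_\lambda-I)\theta\|_n\le\tfrac12B\sqrt{\bar\lambda}\qquad\text{for all }\lambda\le\bar\lambda.$$
Let $\Pi_j$ project onto the first $j$ eigenvectors of $K$, ordered by decreasing eigenvalue. Each $H_\lambda$ is a convex combination of $\Pi_0=0,\Pi_1,\dots,\Pi_n$. So for $\|v\|_2\le1$,
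$$n^{-1/2}v^\top(\mathcal M(z)-\theta)\le\tfrac12B\sqrt{\bar\lambda}+n^{-1/2}\max_{0\le j\le n}v^\top\Pi_j\zeta .$$

Given $|w|$, the $\zeta_i$ are independent and centred. In the notation of (9), each is sub-Gaussian with variance proxy
$$u^2+\max\nolimits_\pm s_\pm^2\le11.8R\le2\min\nolimits_\pm s_\pm^2.$$
Let $a_*=\max_i\min_\pm s_{i,\pm}$, so that $a_*\le\|a\|_\infty$ for every sign vector. By a union bound, the maximum over $j$ exceeds $2a_*\sqrt{\log(2n)}$ with probability at most $\frac12$. ∎

### A.7 Proof of Theorem 4.4 (sharp Euclidean bound)

Translate so that $f^*=0$, and put $b=b_\nu$. Let
$$\gamma=(1+\rho^2)^{-1/2},\qquad\tau=c/\sqrt{1+c^2}>\gamma .$$
Fix $\delta>0$ and set $v(h)=h/\max(\|h\|,\delta)$.

*Step 1 (a centre near the truth).* Let $R=b+\delta$. Take a continuous $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,Rb]$ and to $0$ on $[R^2,\infty)$. The vector field
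$$\Gamma(g)=\int\chi(\langle g,h\rangle)\,v(h-g)\,\nu(dh),\qquad\|g\|\le R,$$
is continuous, and $\langle\Gamma(g),g\rangle\le0$ when $\|g\|=R$. By Brouwer's theorem it has a zero $f^\circ$.

The definition of $b$ gives $\int\chi(\langle f^\circ,h\rangle)\,\nu(dh)\ge\frac12$. Normalizing this weight yields a probability density $\omega$ with respect to $\nu$ such that
$$\omega\le2,\qquad\int v(h-f^\circ)\,\omega(h)\,\nu(dh)=0,\qquad\|f^\circ\|\le b+\delta. \tag{11}$$

*Step 2 (one refit can leave any narrow cone).* For a unit vector $e$, let
$$E_e=\{h:\langle v(h-f^\circ),e\rangle\le\tau\},\qquad q(g)=\inf_e\widetilde\mu_g(E_e).$$
We claim that
$$\mathbb Eq(G)\ge p_0:=2^{-2(2+\rho^{-2})/(\tau-\gamma)}. \tag{12}$$
By (T2), the functions $g\mapsto\widetilde\mu_g(E_e)$ share a Lipschitz constant. So $q$ is continuous, and the infimum is uniformly approximated by piecewise constant choices $e(g)$. It therefore suffices to show that $p_e:=\mathbb P(f\in E_{e(G)})\ge p_0$ for each measurable $e(\cdot)$.

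The vector $V=\gamma(G+\rho G')$ is standard Gaussian. Given $(V,f)$, the law of $G$ is $\mathcal N(\gamma V,(1-\gamma^2)I)$. Let $(V^\sharp,f^\sharp)$ have the law of $(V,f)$ reweighted by $\omega(f)$. Its relative entropy with respect to $(V,f)$ is at most $\log2$. By (T4) and gluing of couplings, there is a standard Gaussian $V^\flat$ on the same space with
$$\mathbb E\|V^\flat-V^\sharp\|_2^2\le2\log2 .$$

Set $G^\flat=\gamma V^\flat+\sqrt{1-\gamma^2}\,\zeta$, where $\zeta$ is standard Gaussian and independent of $(V^\flat,V^\sharp,f^\sharp)$. By (11), Cauchy–Schwarz and (T5),
$$\mathbb E\langle v(f^\sharp-f^\circ),e(G^\flat)\rangle=\mathbb E\big\langle v(f^\sharp-f^\circ),\ \mathbb E[e(G^\flat)\mid V^\flat]-\mathbb Ee(G^\flat)\big\rangle\le\gamma .$$
Thus $\pi:=\mathbb P(f^\sharp\in E_{e(G^\flat)})$ satisfies $\tau(1-\pi)-\pi\le\gamma$, which gives $\pi\ge(\tau-\gamma)/2$.

The chain rule and convexity of relative entropy give
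$$\begin{aligned}\mathrm{KL}\big((G^\flat,V^\sharp,f^\sharp)\,\|\,(G,V,f)\big)&\le\log2+\frac{\gamma^2}{2(1-\gamma^2)}\,\mathbb E\|V^\flat-V^\sharp\|_2^2\\&\le(1+\rho^{-2})\log2 .\end{aligned}$$
By data processing, the left side is at least $\pi\log(1/p_e)-\log2$. This proves (12).

*Step 3 (many refits leave the cone).* By (12), $\mathbb P(q(G)\ge p_0/2)\ge p_0/2$. Define
$$t_0=\Phi^{-1}(p_0/2),\qquad t=\Phi^{-1}(1-\alpha/4)-t_0,\qquad\beta=\tfrac12\Phi(t_0-t/\rho).$$
Then (T1) and (T2) give $\mathbb P(q(G)<2\beta)\le\alpha/4$.

Write $\widehat f-f^\circ=De_X$, with $D\ge0$ and $\|e_X\|=1$. By (7), $\mu_X(E_{e_X})\ge\mathbb E[q(G)\mid X]$. This can be below $\beta$ only if $\mathbb P(q(G)<2\beta\mid X)>\frac12$, an event of probability at most $\alpha/2$.

Take $L_0=8\beta^{-1}\log(2/\alpha)$. For $L\ge L_0$, the Chernoff bound shows that, with overall probability at least $1-\alpha$, at least $\beta L/2$ refits lie in $E_{e_X}$.

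*Step 4 (geometry).* On that event, one of these refits has a movement $\Delta=f_k-\widehat f$ with $|\langle\Delta,e_X\rangle|\le K_0s$, where $K_0=\sqrt{2/\beta}$. Let $\Delta_\perp$ be the component of $\Delta$ orthogonal to $e_X$.

Since $f_k\in E_{e_X}$, either $\|f_k-f^\circ\|\le\delta$ or $\langle f_k-f^\circ,e_X\rangle\le c\|\Delta_\perp\|$. In both cases
$$D\le c\|\Delta_\perp\|+|\langle\Delta,e_X\rangle|+\delta\le\min\{\sqrt{1+c^2}\,m,\ cm+K_0s\}+\delta .$$
Finally, $\|\widehat f\|\le D+b+\delta$. The constants do not depend on $\delta$, so letting $\delta\downarrow0$ gives (6). ∎

### A.8 Proof of Proposition 4.5 (sharpness)

(i) Let $\mathcal M(z)=(1+\rho^2)z$ if $\|z\|_n^2\le1+\rho^2/2$, and $\mathcal M(z)=z$ otherwise. This map is odd, so $b_\nu=0$. With probability tending to one, $\widehat f=(1+\rho^2)w$ and $f_k-\widehat f=\rho\xi_k-\rho^2w$ for all $k$. The error tends to $1+\rho^2$, and $m$ tends to $\rho\sqrt{1+\rho^2}$.

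(ii) Put $\xi_0=w$. For $0\le j,k\le L$, the variable $\xi_j^\top H^\top H\xi_k/\|H\|_F^2$ has mean $\mathbf 1\{j=k\}$ and variance at most $2\|H\|_{\rm op}^2/\|H\|_F^2\to0$. Hence $m/\|Hw\|_n\to\rho$ and $s/\|Hw\|_n\to\rho/\sqrt L$.

(iii) Take $f^*=0$, $|w_i|=1$ and $a_i=3/2$. Let the domain consist of the design points, where all fits vanish, and $2^n$ further points labelled by $t\in\{-1,1\}^n$. Define
$$\mathcal M(z)(t)=\begin{cases}1+2\cdot\mathbf 1\{t=z\},&z\in\{-1,1\}^n,\\ 2\cdot\mathbf 1\{t^\top z\ge n/2\},&\text{otherwise.}\end{cases}$$
Then $\|\widehat f\|_\infty=3$. With probability tending to one, $y^\top z_k\ge n/2$ for all $k$, and then $m=1$.

For fixed $t$, Chebyshev's inequality gives $\mathbb P(t^\top z\ge n/2)\le13/n$. So $\mathbb E|\varphi(f_1)|\le26/n$ for every $\varphi$ in the $\ell_1$ unit ball, and $b_\nu\le52/n$. ∎

### A.9 Proof of Theorem 4.6 (query floor)

Inner products here are unnormalized, and $\bar z=z/\|z\|_2$. Put $\gamma=(1+\rho^2)^{-1/2}$, fix $\epsilon\in(0,\gamma/2)$, and let $\gamma'=\gamma-2\epsilon$. Take $t=\max(4u_n,n^{-3/4})$, so that $nt\to\infty$ and $nt^2\to0$.

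*Step 1 (a random unbiased pair).* Draw $f^*\sim\mathcal N(0,tI)$ and $v\sim\mathcal N(0,I)$ independently. Define $\mathcal M(z)=f^*\mathbf 1\{z\in A\}$, where
$$A=\big\{z\ne0:\ \langle\bar z,f^*\rangle\ge(\gamma-\epsilon)t\sqrt n,\ \ \langle\bar z,v\rangle\ge-\epsilon\big\}.$$
We have $\|f^*\|_2^2=nt(1+o_P(1))$, $\|v\|_2^2=n(1+o_P(1))$ and $\langle f^*,v\rangle=o_P(\sqrt n)$.

A perturbed dataset has the law of $z=f^*+\xi/\gamma$. Conditionally on $(f^*,v)$, therefore, $\langle\bar z,f^*\rangle/(t\sqrt n)\to\gamma$ and $\langle\bar z,v\rangle$ is asymptotically standard normal. So $\mathbb P(z\in A\mid f^*,v)\to\Phi(\epsilon)>\frac12$ in probability.

With probability tending to one, $\nu$ thus has an atom of mass above $\frac12$ at $f^*$, and the pair is $\rho$-unbiased. Averaged over the pair, the rule fails with probability at most $\alpha+o(1)$.

*Step 2 (all queries can miss $A$).* Run the rule on $y=f^*+w$, answering $0$ for the fit and for every query. This produces queries $z_1,\dots,z_L$ and an output $U_0$ that depend only on $y$ and the rule's seed. If $y$ and all the $z_j$ miss $A$, this run coincides with the true one. Zero queries always miss $A$, so we discard them. Put $c_j=\langle\bar z_j,\bar y\rangle$.

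Given $y$ and the seed, $f^*$ is Gaussian with mean $ty/(1+t)$ and covariance $tI/(1+t)$. Hence
$$\langle\bar z_j,f^*\rangle/(t\sqrt n)=c_j+o_P(1).$$
So all queries with $c_j<\gamma'$ miss $A$ with probability tending to one.

The vector $v$ is independent of $y$ and the seed. Given these, $Z=\langle\bar y,v\rangle$ is standard normal. Given also $Z$, we have $\langle\bar z_j,v\rangle\sim\mathcal N(c_jZ,1-c_j^2)$. On the event $\gamma'Z+\epsilon<0$, the point $y$ misses $A$, and each query with $c_j\ge\gamma'$ satisfies $\langle\bar z_j,v\rangle\ge-\epsilon$ with probability at most
$$h_\epsilon(Z):=\Phi\Big(\frac{\gamma'Z+\epsilon}{\sqrt{1-\gamma'^2}}\Big).$$
Thus, given $y$ and the seed, $y$ and all these queries violate the second constraint of $A$ with probability at least
$$\ell_\epsilon:=\mathbb E\big[(1-Lh_\epsilon(Z))_+\,\mathbf 1\{\gamma'Z+\epsilon<0\}\big].$$

*Step 3 (transfer).* If $y$ and all queries miss $A$, the squared error is $\|f^*\|_n^2$. This exceeds $u_n$ outside an event of vanishing probability. Steps 1 and 2 therefore give
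$$\ell_\epsilon\,\mathbb P(U_0\le u_n)\le\alpha+o(1).$$
The marginal law of $y$ is $\mathcal N(0,(1+t)I)$, whose relative entropy with respect to $\mathcal N(0,I)$ is at most $nt^2/4\to0$. Hence $\mathbb P(U_0\le u_n)=\mathbb P_0(\widehat U\le u_n)+o(1)$.

Let $n\to\infty$ and then $\epsilon\downarrow0$. If $\rho=1$, then $h_\epsilon(Z)\to\Phi(Z)$, and
$$\ell_\epsilon\to\int_0^{1/2}(1-Lu)_+\,du=\frac1{2L}.$$
If $\rho=0$, then $h_\epsilon(Z)\to0$ on $\{Z<0\}$, and $\ell_\epsilon\to\frac12$. ∎
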